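# Curvature and Dimension-Free Linear Convergence of Prediction-Correction Methods for Random Skew-Symmetric Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward-backward splitting method and the extra-gradient method for bilinear saddle-point problems of dimension $N$ over closed convex sets. The coupling matrix and the constant term have independent random entries, for instance Gaussian or uniform ones. We prove that, with probability exponentially close to one, a solution of norm $O(\sqrt N)$ satisfies an error bound whose constant does not depend on $N$, provided that near this solution both players have a fixed fraction of free directions and the feasible set has a fixed fraction of curved directions. With admissible step sizes bounded away from zero, both methods then need $O(\log(1/\varepsilon))$ iterations from any start at distance $O(\sqrt N)$. A partial converse shows that curvature is needed. In proportional dimensions we verify the hypotheses for random sums of Euclidean norms with a small random linear term, and for a strictly feasible model of random semidefinite programs. On Gaussian linear programs of proportional dimensions with solutions of norm $O(\sqrt N)$, by contrast, the constant-step extra-gradient method can need order $N$ iterations per digit.

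**Keywords:** monotone variational inequalities, prediction-correction methods, error bounds, average-case complexity, sums of norms, semidefinite programming

## 1. Introduction

Given a nonempty closed convex set $\Omega\subset R^N$ and a monotone mapping $F$, the variational inequality VI$(\Omega,F)$ asks for $u^*\in\Omega$ with

$$(u-u^*)^TF(u^*)\ge 0,\quad \forall u\in\Omega. \tag{1.1}$$

Let $P$ be the projection onto $\Omega$. Two of the simplest methods for (1.1) share the prediction step

$$\bar u=P[u-\beta F(u)],\qquad e=u-\bar u,\qquad d=e-\beta(F(u)-F(\bar u)),$$

and differ in the correction step:

$$\text{(FB)}\quad u^+=P[u-\alpha d],\qquad\qquad \text{(EG)}\quad u^+=P[u-\alpha\beta F(\bar u)]. \tag{1.2}$$

For $\alpha=1$ these are Tseng's forward-backward splitting method [21] and Korpelevich's extra-gradient method [9].

He, Yuan and Zhang [7] analysed the two methods together and reported two experiments. On random complementarity problems, the number of iterations grew very slowly with the dimension. On a shortest network problem, where $F$ is skew-symmetric and the constraints are discs, the extra-gradient method gained about two digits every twenty iterations. They noted that it took only a few times as many iterations as an interior point method, and that each iteration was much cheaper.

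This comparison carries over to large problems only if the iteration count stays small as the dimension grows. We ask when it does, taking the random data from the first experiment and the structure from the second. Let $\mathcal X\subset R^n$ and $\mathcal Z\subset R^m$ be nonempty closed convex sets, let $N=n+m$, and consider

$$\min_{x\in\mathcal X}\max_{z\in\mathcal Z}\ z^T(Ax-b)+a^Tx. \tag{1.3}$$

This is VI$(\Omega,F)$ with $u=(x,z)$, $\Omega=\mathcal X\times\mathcal Z$ and

$$F(u)=Mu+q,\qquad M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\qquad q=\begin{pmatrix}a\\b\end{pmatrix}. \tag{1.4}$$

Linear programs, semidefinite programs and sums of norms all have this form. The mapping $F$ is not strongly monotone in any direction.

Linear convergence is usually derived from an error bound [20], and the existing theory favours polyhedral sets. For these an error bound always holds. Iteration bounds polynomial in the dimension are known for randomly perturbed matrix games [3] and for random linear programs [24]. For semidefinite constraints only Hölder bounds hold in general [17]. Generic instances are nondegenerate [1], and local linear convergence of primal-dual methods is known under regularity conditions, with constants that depend on the instance [5, 8]. The rank of the solution of a random semidefinite program is studied in [2].

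Dimension-free linear rates are known for constrained Gaussian least squares, up to the noise level [11]. They come from the positive semidefinite matrix $A^TA$, which has no counterpart in (1.4). It is also classical that strongly convex feasible sets improve convergence [10], but the sets of interest here are far from strongly convex. We know of no earlier dimension-free rate for random semidefinite programs or sums of norms.

We show that for random data the curved problems are the easy ones. The data are assumed to satisfy Assumption (R) of Section 2. The following statements hold with high probability for large $N$.

- For arbitrary $\mathcal X$ and $\mathcal Z$, a solution of norm $O(\sqrt N)$ that is *curved* in the sense of Definition 1 satisfies an error bound with a constant independent of $N$ (Theorem 1).
- Conversely, if a solution of norm $O(\sqrt N)$ satisfies such a bound and has a fixed fraction of free directions, then it has a fixed fraction of curved directions (Theorem 2).
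- Let $\mathcal X=R^n$, with $n$ and $m-n$ proportional to $N$. The hypotheses of Theorem 1 hold for sums of Euclidean norms in any fixed dimension $\ell\ge2$ with a small random linear term (Theorem 3). They also hold for random semidefinite programs centred at a strictly feasible pair (Theorem 4). Both methods then reach relative accuracy $\varepsilon$ from the origin in $O(\log(1/\varepsilon))$ iterations.
- Let $\mathcal X=R^n$, with the same proportions, let $\mathcal Z$ be any polyhedron and let $A$ be Gaussian. Then the error bound constant at a solution of norm $O(\sqrt N)$ is at least of order $\sqrt N$. From suitable starting points, the constant-step extra-gradient method needs at least order $N$ iterations per digit (Theorem 5).

The mechanism resembles hypocoercivity [23]. Projection onto a curved set damps some directions, and the random matrix $M$ rotates every other direction into these.

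Two difficulties arise in the proof. The geometry at the solution depends on $A$, and an error bound concerns differences at all scales rather than derivatives. For the first we change variables from the data to the solution, as in the Kac–Rice formula and in smoothed analysis [3, 15]. For the second we use a maximal inequality.

Section 2 collects the basic facts. Section 3 reduces the error bound to a statement about Jacobians, and Section 4 studies one such Jacobian. Section 5 contains the main result and its converse. Section 6 treats the three classes of problems, and Section 7 gives some concluding remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $B(y,r)$ is an open ball, and $\Pi_V$ is the orthogonal projector onto a subspace $V$. The positive constants $c,C$ may change from line to line. They, and the threshold implied by "large $N$", depend only on the parameters that have been fixed, and not otherwise on $m$, $n$ or $\Omega$.

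## 2. Preliminaries

### 2.1. Error bounds and the two methods

Let $\mathcal N_\Omega$ be the normal cone operator of $\Omega$. We say that a solution $u^*$ satisfies the error bound with constant $\kappa$ if

$$(\mathrm{EB}_\kappa)\qquad \min\{\|u-u^*\|,\sqrt N\}\le\kappa\|v\|,\quad \forall u\in\Omega,\ v\in F(u)+\mathcal N_\Omega(u).$$

Taking $v=0$ shows that the solution is then unique.

We consider the two step size rules of [7]. Both require $\beta\|F(u)-F(\bar u)\|\le\nu\|e\|$.

- The *basic rule* takes $\nu<1$ and $\alpha=1$. Put $c_0=1-\nu^2$.
- The *improved rule* takes any $\nu>0$ and $\alpha=\gamma e^Td/\|d\|^2$ with $\gamma\in(0,2)$. Put $c_0=\gamma(2-\gamma)/(1+\nu^2)$.

**Lemma 1.** *Let $u^*$ satisfy $(\mathrm{EB}_\kappa)$, and let $u^0\in\Omega$ satisfy $\|u^0-u^*\|\le R\sqrt N$, where $R\ge1$. For either method and either rule, if $\beta_k\ge\underline\beta>0$ for all $k$, then*

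$$\|u^k-u^*\|^2\le\left(1-\frac{c_0}{R^2\,(1+(1+\nu)\kappa/\underline\beta)^2}\right)^k\|u^0-u^*\|^2. \tag{2.1}$$

**Proof:** By [7, Theorems 1 and 2], both corrections satisfy

$$\|u^+-u^*\|^2\le\|u-u^*\|^2-(2\alpha e^Td-\alpha^2\|d\|^2).$$

Skew-symmetry gives $e^Td=\|e\|^2$ and $\|d\|^2\le(1+\nu^2)\|e\|^2$, so the decrease is at least $c_0\|e\|^2$. In particular, all iterates stay within $R\sqrt N$ of $u^*$. Since $d/\beta\in F(\bar u)+\mathcal N_\Omega(\bar u)$, we have

$$\|u-u^*\|/R\le\min\{\|u-u^*\|,\sqrt N\}\le\|e\|+\kappa\|d\|/\beta,$$

and (2.1) follows. □

Both the constant step $\beta=\nu/\|A\|$ and the self-adaptive steps of [7, Section 6.2] satisfy $\beta_k\ge\min\{\beta_0,3\nu/(4\|A\|)\}$. It therefore remains to bound $\kappa$.

### 2.2. Curvature

The projection $P$ is nonexpansive and is the gradient of a convex function. Hence it is differentiable almost everywhere, and its Jacobian

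$$D=D(w)=\mathrm{diag}(D_1,D_2)$$

is symmetric with eigenvalues in $[0,1]$. The two blocks correspond to $\mathcal X$ and $\mathcal Z$.

The trace of $D_i$ measures the number of directions in which player $i$ is free to move. Eigenvalues strictly between $0$ and $1$ come from curvature, and we measure their number by $\mathrm{tr}(D-D^2)$. For a polyhedron, $D$ is a projector and this quantity vanishes.

With a solution $u^*$ we associate the point $w^*=u^*-F(u^*)$, so that $u^*=P(w^*)$.

**Definition 1.** Let $0<\eta\le1$. A solution $u^*$ is *$\eta$-curved* if

$$\min\{\mathrm{tr}\,D_1,\ \mathrm{tr}\,D_2,\ \mathrm{tr}(D-D^2)\}\ge\eta N \tag{2.2}$$

at almost every $w$ with $\|w-w^*\|\le\eta\sqrt N$.

For $0\le\lambda\le1$, define

$$\Phi_\lambda(w)=w-P(w)+(M+\lambda I)P(w),\qquad\text{so that}\qquad \Phi_\lambda'=I-D+(M+\lambda I)D.$$

The points $w^*$ are exactly the solutions of $\Phi_0(w)=-q$.

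For $\lambda>0$, let $U_\lambda=(M+\mathcal N_\Omega+\lambda I)^{-1}$. By Minty's theorem this mapping is defined everywhere, and both $\lambda U_\lambda$ and $I-\lambda U_\lambda$ are firmly nonexpansive. We have $U_\lambda\circ\Phi_\lambda=P$, and $\Phi_\lambda$ is a bijection with inverse $y\mapsto y+((1-\lambda)I-M)U_\lambda(y)$. Thus

$$\Phi_\lambda^{-1}\ \text{is Lipschitz continuous with constant}\ (1+\|A\|)/\lambda. \tag{2.3}$$

For $\lambda>0$ and $v=\Phi_\lambda'\xi$, skew-symmetry gives

$$v^TD\xi=\xi^T(D-D^2)\xi+\lambda\|D\xi\|^2. \tag{2.4}$$

If $v=0$, then $D\xi=0$ and hence $\xi=0$. We may therefore define

$$J_\lambda=D\,(I-D+(M+\lambda I)D)^{-1}.$$

By (2.4),

$$v^TJ_\lambda v\ge\lambda\|J_\lambda v\|^2\quad\text{and}\quad\|J_\lambda\|\le1/\lambda. \tag{2.5}$$

By the chain rule, $U_\lambda'(\Phi_\lambda(w))=J_\lambda$ for almost every $w$.

### 2.3. The random data

Fix $K\ge1$.

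**Assumption (R).** All entries of $A$ and $q$ are independent. The entries of $\sqrt NA$ have a common law with mean $0$, variance $1$ and density at most $K$. This law is the image of the standard normal law under a $K$-Lipschitz function. Each entry of $q$ has a unimodal density bounded by $K$.

Normal and uniform entries are covered, and the entries of $q$ may have arbitrary means. The events considered below are analytic sets and hence measurable.

We use two standard facts [4, 22]. First, there is $L=L(K)\ge1$ with $\Pr(\|A\|>L)\le2e^{-N}$. Second, every function $g$ of $\sqrt NA$ that is $1$-Lipschitz in the Frobenius norm satisfies

$$\Pr(|g-\mathbb Eg|>t)\le2e^{-t^2/(2K^2)}. \tag{2.6}$$

We also use a theorem of Rudelson and Vershynin [14]. If a random vector has independent coordinates with densities at most $K$, then its orthogonal projection onto an $l$-dimensional subspace has density at most $(CK)^l$.

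Apply this first to each coordinate of $Av$ and then to $Av$ itself. For a unit vector $v$ and an $l$-dimensional subspace $W\subset R^m$, we find that

$$\Pi_WAv\ \text{has density at most}\ (C\sqrt N)^l,\qquad\text{so}\qquad\Pr(\|\Pi_WAv\|\le t)\le C^Nt^l. \tag{2.7}$$

For $0<t\le1$, the unit sphere of a $k$-dimensional subspace $V$ has a $(t/L)$-net with at most $(3L/t)^k$ points. Therefore

$$\Pr\big(\|A\|\le L\ \text{and}\ \|\Pi_WAv\|\le t\ \text{for some unit}\ v\in V\big)\le C^Nt^{\,l-k}. \tag{2.8}$$

The same bounds hold for $A^T$.

Let $f$ be the density of $-q$, and put $f_t(y)=\sup\{f(y'):\|y'-y\|\le t\sqrt N\}$.

**Lemma 2.** *For $t\ge0$ we have $\int f_t\le\exp(3Kt^{2/3}N)$.*

**Proof:** We may assume $t>0$. Let $g_i$ be the density of $-q_i$. For $s>0$,

$$f_t(y)\le e^{t^2N/s^2}\prod_i\sup_{y_i'}\,g_i(y_i')\,e^{-(y_i-y_i')^2/s^2}.$$

The set where the $i$-th factor exceeds $\tau\in(0,K)$ lies in the interval $\{g_i>\tau\}$ enlarged by $s\sqrt{\log(K/\tau)}$ at each end. Integration over $\tau$ shows that this factor has integral at most $1+\sqrt\pi Ks$. Now take $s=t^{2/3}$. □

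The next lemma allows us to treat $w^*$ as independent of $A$, at the cost of a factor $e^{C_0N}$.

**Lemma 3.** *Assume (R), and let $R\ge1$. Let $\mathcal E$ be a measurable set of pairs $(A,w)$ with $\|A\|\le L$ and $\|P(w)\|\le R\sqrt N$. Put $\pi(w)=\Pr((A,w)\in\mathcal E)$. There is $C_0=C_0(K,R)$ such that, for all $0\le\mu\le1$,*

$$\mathbb E\int_{\{w:(A,w)\in\mathcal E\}}f_{R\mu}(\Phi_\mu(w))\,|\det\Phi_\mu'(w)|\,dw\le e^{C_0N}\min\Big\{\sup\pi,\int\pi\Big\}. \tag{2.9}$$

*The right-hand side also bounds the probability that some solution has $(A,w^*)\in\mathcal E$. Moreover, almost surely, for every solution $P$ is differentiable at $w^*$ and $\Phi_0'(w^*)$ is nonsingular.*

**Proof:** On $\mathcal E$ we have $\|\Phi_\mu'\|\le1+L$ and $\|\Phi_\mu(w)-w\|\le(1+L)R\sqrt N$. So the integrand is at most $(1+L)^Nf_{(2+L)R}(w)$, which does not depend on $A$. Fubini's theorem, Lemma 2 and the bound $f_t\le K^N$ give (2.9).

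For fixed $A$ and a measurable set $H$, the area formula [6] gives

$$\Pr(-q\in\Phi_0(H))\le\int_Hf(\Phi_0)\,|\det\Phi_0'|.$$

Together with (2.9) for $\mu=0$, this proves the second assertion. For the third, let $H$ be the set where $P$ is not differentiable or $\Phi_0'$ is singular. □

## 3. From Jacobians to error bounds

We show that a single violation of the error bound, at any scale, forces $J_\mu$ to be large on a set of substantial volume.

The tool is the maximal inequality of Stein and Strömberg [16]. For a finite Borel measure $\mathfrak m$ on $R^N$ and $s>0$,

$$\mathrm{vol}\{y:\ \mathfrak m(B(y,r))\ge s\,\mathrm{vol}\,B(y,r)\ \text{for some}\ r>0\}\le CN\,\mathfrak m(R^N)/s, \tag{3.1}$$

where $C$ is an absolute constant. It is proved in [16] for integrable functions, and it extends to measures by mollification and Fatou's lemma. What matters here is that the constant is subexponential in $N$.

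**Lemma 4.** *Fix $A$ with $\|A\|\le L$. Let $R\ge1$, let $\eta,\mu\in(0,1]$, and put $\kappa=512(1+L)/(\eta\mu^3)$. Let $\mathcal S$ be the set of $w$ at which $D$ exists, (2.2) holds, and*

$$\|P(w)\|\le2R\sqrt N,\qquad\|J_\mu\|\ge1/(2\mu).$$

*The probability, over $q$, that some $\eta$-curved solution with $\|u^*\|\le R\sqrt N$ violates $(\mathrm{EB}_\kappa)$ is at most*

$$CNe^{\mu N}\int_{\mathcal S}f_{2R\mu}(\Phi_\mu(w))\,|\det\Phi_\mu'(w)|\,dw. \tag{3.2}$$

**Proof:** Let $\mathcal B$ be the set of vectors $y=-q$ for which such a solution exists. Take $y\in\mathcal B$, a corresponding solution $u^*$, and a pair $(u,v)$ that violates $(\mathrm{EB}_\kappa)$. Put

$$t=\frac{\eta}{2(1+L)}\min\{\|u-u^*\|,\sqrt N\},\qquad r=\frac{\mu t}{16}.$$

Then $t>0$ and $\|v\|<\mu^3t/256$.

Let $Q=I-\mu U_\mu$, $y_0=y+\mu u^*$ and $y_1=y+v+\mu u$. We have $y_0=\Phi_\mu(w^*)$, $Q(y_0)=y$ and $Q(y_1)=y+v$. Monotonicity gives $\|y_1-y_0\|\ge\mu\|u-u^*\|\ge\mu t$.

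Let $\omega$ be the unit vector in the direction of $y_1-y_0$. The function

$$\psi(s)=\omega^T(Q(y_0+s\omega)-y)$$

is nondecreasing, so $\psi(s)\le\|v\|$ for $0\le s\le\mu t$. For these $s$, firm nonexpansiveness gives

$$\|Q(y_0+s\omega)-y\|^2\le s\psi(s)\le(\mu r)^2. \tag{3.3}$$

For $\|\zeta\|<r$, nonexpansiveness gives

$$\omega^T\big(Q(y_0+\zeta+\mu t\omega)-Q(y_0+\zeta)\big)\le\psi(\mu t)+2r\le\mu t/4.$$

For almost every $\zeta$, the left-hand side is the integral of $\omega^TQ'\omega$ along a segment of length $\mu t$. Averaging over $\zeta$, we find $s\in[0,\mu t]$ such that $\omega^TQ'\omega$ has mean at most $1/4$ on the ball $B=B(y_0+s\omega,r)$.

This function is nonnegative, so it is at most $1/2$ on at least half of $B$. At those points $\|U_\mu'\|\ge1/(2\mu)$.

The ball $B$ lies within $2\mu t$ of $y_0$. By (2.3), $\Phi_\mu^{-1}(B)$ lies within $\eta\sqrt N$ of $w^*$. There (2.2) holds almost everywhere and $\|P(w)\|\le2R\sqrt N$. Using also (3.3), we conclude that:

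- at least half of $B$ belongs to $\Phi_\mu(\mathcal S)$;
- $B$ lies within $2R\mu\sqrt N$ of $y$, so $f_{2R\mu}\ge f(y)$ on $B$;
- $Q(B)\subset B(y,(1+\mu)r)$.

For $\tau>0$, let $\mathfrak m_\tau$ be the image under $Q$ of Lebesgue measure restricted to $\Phi_\mu(\mathcal S)\cap\{f_{2R\mu}>\tau\}$. If $y\in\mathcal B$ and $f(y)>\tau$, the three properties give

$$\mathfrak m_\tau\big(B(y,(1+\mu)r)\big)\ge\tfrac12(1+\mu)^{-N}\,\mathrm{vol}\,B(y,(1+\mu)r).$$

By (3.1),

$$\mathrm{vol}(\mathcal B\cap\{f>\tau\})\le CNe^{\mu N}\,\mathrm{vol}\big(\Phi_\mu(\mathcal S)\cap\{f_{2R\mu}>\tau\}\big).$$

Integrating over $\tau$ and changing variables by $\Phi_\mu$ gives (3.2). □

## 4. The Jacobian at a fixed point

In this section $D=\mathrm{diag}(D_1,D_2)$ is a deterministic symmetric matrix with eigenvalues in $[0,1]$, and $A$ is as in Assumption (R). All estimates are uniform in $D$.

We first compute the trace of $J_\lambda$. The proof uses Lindeberg replacement and Gaussian integration by parts, as is usual in random matrix theory [12].

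**Lemma 5.** *Fix $\lambda\in(0,1]$. There are numbers $\chi_1,\chi_2\ge0$, depending on $D$, such that with $s_1=\lambda+\chi_2$ and $s_2=\lambda+\chi_1$,*

$$\chi_i=\frac1N\mathrm{tr}\big[D_i(I-D_i+s_iD_i)^{-1}\big]+O(1/N),\quad i=1,2. \tag{4.1}$$

*For each fixed $t>0$ and large $N$,*

$$\Pr\big(|N^{-1}\mathrm{tr}\,J_\lambda-\chi_1-\chi_2|>t\big)\le e^{-cN^2}. \tag{4.2}$$

**Proof:** Write $J=J_\lambda$, with blocks $J_{ij}$. Let $\chi_i$ be the mean of $N^{-1}\mathrm{tr}\,J_{ii}$ when $A$ has normal entries. It is nonnegative by (2.5).

Differentiation gives $dJ=-J\,(dM)\,J$. Hence $\mathrm{tr}\,J$ and $\mathrm{tr}\,J_{ii}$ are Lipschitz functions of $\sqrt NA$ with constant $\sqrt2\lambda^{-2}$. Moreover, the third derivative of $\mathrm{tr}\,J$ with respect to one entry of $\sqrt NA$ is at most $12\lambda^{-4}N^{-3/2}$ in absolute value.

Replace the entries one at a time by normal ones. The first two moments agree, so by Taylor's formula $\mathbb E\,\mathrm{tr}\,J$ changes by $O(\sqrt N)$ in total. Now (2.6) gives (4.2).

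To prove (4.1), let the entries be normal. The definition of $J$ gives $(I-D+\lambda D)J+DMJ=D$. The first diagonal block of this identity is

$$(I-D_1+\lambda D_1)J_{11}+D_1A^TJ_{21}=D_1.$$

Integration by parts yields

$$\mathbb E[A^TJ_{21}]=\frac1N\mathbb E\big[(\mathrm{tr}\,J_{22})J_{11}-J_{21}^TJ_{21}\big]=\chi_2\,\mathbb EJ_{11}+O(1/N).$$

The error is measured in the operator norm, and we have used that $\|J\|$ and the variance of $\mathrm{tr}\,J_{22}$ are bounded. Thus

$$(I-D_1+s_1D_1)\,\mathbb EJ_{11}=D_1+O(1/N).$$

The eigenvalues of $I-D_1+s_1D_1$ are at least $\lambda$, so (4.1) follows for $i=1$. Exchanging the blocks and replacing $A$ by $-A^T$ gives the case $i=2$. □

Curvature enters in the next lemma. It turns a bound on the trace into a bound on the operator norm.

**Lemma 6.** *Fix $\eta,\lambda\in(0,1]$ and $\Lambda\ge1$ with $\lambda\Lambda^2\le\eta^2/48$. For every $C_1>0$ there is $\mu\in(0,\lambda/2]$ such that, for large $N$ and every $D$ satisfying (2.2),*

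$$\Pr\big(\|A\|\le L,\ \ \mathrm{tr}\,J_\lambda\le\Lambda N,\ \ \|J_\mu\|\ge1/(2\mu)\big)\le e^{-C_1N}.$$

**Proof:** If $\chi_1+\chi_2>2\Lambda$, the assertion follows from (4.2). So assume $\chi_1+\chi_2\le2\Lambda$, and put $\theta=\eta/(4\Lambda)$. Then $s_i\le3\Lambda$, and (4.1) and (2.2) give

$$\chi_i\ge\frac{\eta}{3\Lambda}-O(1/N)\ge\theta.$$

Hence $s_1,s_2\in[\theta,1/\theta]$.

Let $\varphi_i(t)=s_it/(1-t+s_it)$ for $t\in[0,1]$. By (4.1), $\mathrm{tr}\,\varphi_i(D_i)=Ns_i\chi_i+O(1)$. Since $s_1\chi_1-s_2\chi_2=\lambda(\chi_1-\chi_2)$, we obtain

$$|\mathrm{tr}\,\varphi_1(D_1)-\mathrm{tr}\,\varphi_2(D_2)|\le3\lambda\Lambda N\le\theta\eta N/4. \tag{4.3}$$

The bounds on $s_i$ give

$$\theta t\le\varphi_i(t)\le t/\theta,\qquad\theta(1-t)\le1-\varphi_i(t)\le(1-t)/\theta.$$

With $\epsilon=\theta^2\eta/8$, it follows that

$$\varphi_i(t)-1_{\{t\ge1-\epsilon\}}\ge\theta t(1-t)-2\epsilon/\theta, \tag{4.4}$$

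$$1_{\{t>\epsilon\}}-\varphi_i(t)\ge\theta t(1-t)-2\epsilon/\theta. \tag{4.5}$$

Let $V_i$ be the span of the eigenvectors of $D_i$ with eigenvalues at least $1-\epsilon$. Let $W_i$ be the span of those with eigenvalues greater than $\epsilon$. Sum (4.4) over the eigenvalues of one block and (4.5) over those of the other. By (2.2) and (4.3),

$$\dim W_2-\dim V_1\ge\theta\eta N/2,\qquad\dim W_1-\dim V_2\ge\theta\eta N/2. \tag{4.6}$$

Now suppose that $\|A\|\le L$ and $\|J_\mu\|\ge1/(2\mu)$. Then there is $\xi$ such that $h=D\xi$ is a unit vector and

$$\|(I-D)\xi+(M+\mu I)h\|\le2\mu.$$

By (2.4), $\xi^T(D-D^2)\xi\le2\mu$. Put $V=V_1\times V_2$, $W=W_1\times W_2$ and $\tau=\sqrt{2\mu/\epsilon}$. Expanding $\xi$ in eigenvectors of $D$ gives

$$\|h-\Pi_Vh\|\le\tau,\qquad\|\Pi_W(I-D)\xi\|\le\tau.$$

For small $\mu$, the vector $h'=\Pi_Vh$ is therefore nonzero and satisfies

$$\|\Pi_WMh'\|\le t_\mu\|h'\|,\qquad t_\mu=\frac{3\mu+(1+L)\tau}{1-\tau}.$$

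Here $\Pi_WMh'=(\Pi_{W_1}A^Th_2',\,-\Pi_{W_2}Ah_1')$. So either $\Pi_{W_2}A$ maps a unit vector of $V_1$, or $\Pi_{W_1}A^T$ maps a unit vector of $V_2$, to a vector of norm at most $t_\mu$.

By (2.8) and (4.6), this has probability at most $2C^Nt_\mu^{\theta\eta N/2}$. Since $t_\mu\to0$ as $\mu\to0$, a sufficiently small $\mu$ proves the lemma. □

## 5. The main theoretical result

**Theorem 1.** *For all $K,R\ge1$ and $\eta\in(0,1]$ there are $\kappa,c>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $\mathcal X$ and $\mathcal Z$ be any nonempty closed convex sets, and assume (R). With probability at least $1-e^{-cN}$, we have $\|A\|\le L$, and every $\eta$-curved solution with $\|u^*\|\le R\sqrt N$ satisfies $(\mathrm{EB}_\kappa)$.*

*Such a solution is then the only one, and under the conditions of Lemma 1 both methods converge to it linearly at a rate independent of $N$.*

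**Proof:** Choose $\lambda\in(0,1]$ so small that $\Lambda=48KR\lambda^{-1/3}$ satisfies $\lambda\Lambda^2\le\eta^2/48$. This is possible because $\lambda\Lambda^2$ is a constant multiple of $\lambda^{1/3}$.

Let $C_0=C_0(K,2R)$ be the constant of Lemma 3, which does not depend on $\mu$. Choose $\mu\le\lambda/2$ by Lemma 6 with $C_1=C_0+1$, and let $\kappa$ be as in Lemma 4. We split the integral in (3.2) into two parts.

On the part of $\mathcal S$ where $\mathrm{tr}\,J_\lambda\le\Lambda N$, we use Lemmas 3 and 6. They show that the expectation of the integral, restricted to $\|A\|\le L$, is at most $e^{C_0N}e^{-C_1N}=e^{-N}$.

On the remaining part we have $\mathrm{tr}\,J_\lambda>\Lambda N$, and we compare $\Phi_\mu$ with $\Phi_\lambda$. Note that

$$\Phi_\mu'(\Phi_\lambda')^{-1}=I-(\lambda-\mu)J_\lambda.$$

By (2.5), each eigenvalue $\zeta$ of $(\lambda-\mu)J_\lambda$ satisfies $|\zeta|^2\le\mathrm{Re}\,\zeta$, and hence $|1-\zeta|^2\le e^{-\mathrm{Re}\,\zeta}$. Multiplying over the eigenvalues gives

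$$|\det\Phi_\mu'|\le e^{-\lambda\Lambda N/4}\,|\det\Phi_\lambda'|.$$

Also $\|\Phi_\lambda(w)-\Phi_\mu(w)\|\le2R(\lambda-\mu)\sqrt N$ on $\mathcal S$, so $f_{2R\mu}(\Phi_\mu)\le f_{2R\lambda}(\Phi_\lambda)$ there. Changing variables by $\Phi_\lambda$ and using Lemma 2, we bound this part of the integral by

$$e^{-\lambda\Lambda N/4}\int f_{2R\lambda}\le\exp\big(-12KR\lambda^{2/3}N+6KR\lambda^{2/3}N\big)\le e^{-\lambda N}.$$

By Lemma 4, the total probability of failure is at most

$$2e^{-N}+CNe^{\mu N}\big(e^{-N}+e^{-\lambda N}\big).$$

Since $\mu\le\lambda/2$, this is at most $e^{-\lambda N/4}$ for large $N$. □

The next theorem shows that curvature cannot be dispensed with, unless the solution has almost no free directions.

**Theorem 2.** *Assume (R), and fix $R,\kappa\ge1$ and $\eta\in(0,1]$. For large $N$, with probability at least $1-3e^{-N}$, every solution with $\|u^*\|\le R\sqrt N$ that satisfies $(\mathrm{EB}_\kappa)$ has*

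$$\mathrm{tr}\,D\le\eta N+3(2+L)^2\kappa^3\,\mathrm{tr}(D-D^2),\qquad D=D(w^*).$$

**Proof:** Put $\lambda=\eta/(9\kappa^3)$. By Lemma 3 and (4.2), outside an event of probability $3e^{-N}$ we have $\|A\|\le L$, the matrix $D=D(w^*)$ exists, and

$$\chi_1+\chi_2\le N^{-1}\mathrm{tr}\,J_\lambda+\lambda. \tag{5.1}$$

Apply $(\mathrm{EB}_\kappa)$ to $u=P(w^*+s\xi)$ and $v=\Phi_0(w^*+s\xi)-\Phi_0(w^*)$, and let $s\to0$. This gives

$$\|D\xi\|\le\kappa\|\Phi_0'\xi\|,\quad\forall\xi. \tag{5.2}$$

Since $(\Phi_0'\xi)^TD\xi\ge0$, we have $\|\Phi_0'\xi\|\le\|\Phi_\lambda'\xi\|$, and thus $\|J_\lambda\|\le\kappa$. The matrix

$$G=(\Phi_\lambda')^{-1}=I+((1-\lambda)I-M)J_\lambda$$

therefore has norm at most $(2+L)\kappa$. Summing (2.4) as $v$ runs through an orthonormal basis, we get

$$\mathrm{tr}\,J_\lambda=\mathrm{tr}\big(G^T(D-D^2)G\big)+\lambda\,\mathrm{tr}(J_\lambda^TJ_\lambda)\le(2+L)^2\kappa^2\,\mathrm{tr}(D-D^2)+\lambda\kappa^2N.$$

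On the other hand, (5.1) gives $s_i\le3\kappa$. By (4.1) and (5.1),

$$\frac{\mathrm{tr}\,D}{3\kappa}\le N(\chi_1+\chi_2)+O(1)\le\mathrm{tr}\,J_\lambda+2\lambda N.$$

The last two inequalities prove the theorem. □

## 6. Three classes of problems

In this section $\mathcal X=R^n$, and for a fixed $\delta>0$ we assume

$$\delta N\le n\le m-\delta N. \tag{6.1}$$

Now $D_1=I$, so $\mathrm{tr}\,D_1\ge\delta N$ and $\mathrm{tr}\,D_2\ge\mathrm{tr}(D-D^2)$. Only the last term in (2.2) needs to be checked. Furthermore,

$$\Phi_0'(\xi_1,\xi_2)=\big(A^TD_2\xi_2,\ (I-D_2)\xi_2-A\xi_1\big).$$

This mapping is almost surely nonsingular at $w^*$, by Lemma 3. Hence, at $w^*$,

$$\dim\ker(I-D_2)\le n\le\mathrm{rank}\,D_2. \tag{6.2}$$

For semidefinite programs these are the rank inequalities of [1, 13].

We call $A$, $g\in R^n$ and $g'\in R^m$ *standard data* if the entries of $\sqrt NA$, $g$ and $g'$ are independent and either all standard normal or all uniform on $[-\sqrt3,\sqrt3]$. Then $\|g\|,\|g'\|\le2\sqrt m$ with probability at least $1-e^{-cN}$ for large $N$.

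To bound the solutions we use Szarek's volume ratio argument [19].

**Lemma 7.** *Assume (R) and (6.1). Let $|\cdot|$ be a norm on $R^m$ with $|y|\le\|y\|$, whose unit ball has volume at most $(C_2/\sqrt m)^m$. There is $t=t(K,\delta,C_2)>0$ such that, with probability at least $1-4e^{-N}$,*

$$|Ax|\ge t\|x\|\quad\forall x\in R^n,\qquad\qquad|y|\ge t\|y\|\quad\forall y\in\ker A^T.$$

**Proof:** We work on the event $\|A\|\le L$. For a unit vector $x$, (2.7) gives $\Pr(|Ax|\le2t)\le C^Nt^m$. Using a $(t/L)$-net, we see that the first inequality fails with probability at most $C^Nt^{m-n}$.

By comparison of volumes, a maximal $t$-separated subset of $\{y:\|y\|=1,\ |y|\le t\}$ has at most $C^N$ points. If the second inequality fails, one of these points satisfies $\|A^Ty\|\le Lt$. By (2.7), this has probability at most $C^Nt^n$.

Both $m-n$ and $n$ are at least $\delta N$, so a small $t$ suffices. □

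### 6.1. Sums of Euclidean norms

Split the rows of $A$ and $g'$ into blocks $A_{[i]}$ and $g'_{[i]}$ of size $\ell$, and consider

$$\min_{x\in R^n}\ \sum_{i=1}^{m/\ell}\|A_{[i]}x-g'_{[i]}\|+\sigma g^Tx. \tag{6.3}$$

This is (1.3) with $a=\sigma g$, $b=g'$ and $\mathcal Z$ a product of unit balls of $R^\ell$. The network problem in [7] has such a set $\mathcal Z$ with $\ell=2$.

**Theorem 3.** *Fix $\delta>0$ and $\ell\ge2$. There is $\sigma_0>0$ such that for each $\sigma\in(0,\sigma_0]$ there are $R,\kappa,c>0$ with the following property. For standard data satisfying (6.1) and large $N$, with probability at least $1-e^{-cN}$, the variational inequality for (6.3) has a unique solution $u^*$. It satisfies $\|u^*\|\le R\sqrt N$ and $(\mathrm{EB}_\kappa)$.*

*Consequently, either method, with either rule, step sizes bounded below and $u^0=0$, achieves $\|u^k-u^*\|\le\varepsilon\|u^*\|$ in $O(\log(1/\varepsilon))$ iterations, uniformly in $N$.*

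**Proof:** We first bound the solution. Lemma 7 applies to $|y|=\|y\|_1/\sqrt m$, whose unit ball has volume $(2\sqrt m)^m/m!$. Put $\sigma_0=t/(4\sqrt\ell)$. Outside an event of probability $e^{-cN}$, the objective in (6.3) is at least

$$\frac{t\sqrt m}{2\sqrt\ell}\|x\|-2m,$$

and its value at $0$ is at most $2m$. So a minimizer exists and has norm at most $C\sqrt N$. The optimality condition supplies $z^*\in\mathcal Z$, and $\|z^*\|\le\sqrt m$. Hence $\|u^*\|,\|w^*\|\le R\sqrt N$ for a constant $R$.

Next we verify curvature. Let $w_{[i]}\in R^\ell$ be the blocks of the second component of $w$. If $\|w_{[i]}\|<1$, the corresponding block of $D_2$ is the identity. If $\|w_{[i]}\|>1$, it has the eigenvalue $0$ once and the eigenvalue $1/\|w_{[i]}\|$ with multiplicity $\ell-1$.

Put $j=\lfloor\delta N/(4\ell)\rfloor$. By (6.1) and (6.2), at least $4j$ blocks of $w^*$ have norm at least $1$.

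Consider the points $w$ with $\|w\|\le R\sqrt N$ that have at least $j$ blocks with $1\le\|w_{[i]}\|\le1+2\tau$. For small $\tau$, this set has standard Gaussian measure at most $2^N(C\tau)^j$, and hence volume at most $C^N\tau^j$. By Lemma 3, if $\tau$ is a small enough constant, $w^*$ lies in this set with probability at most $3e^{-N}$.

Decrease $\tau$ so that $R^2\tau^2N\le j$. Then at most $j$ blocks of $w^*$ have norm greater than $1/\tau$. If $\eta^2N\le\tau^2j$, a displacement of length $\eta\sqrt N$ moves at most $j$ blocks by more than $\tau$.

Thus every $w$ within $\eta\sqrt N$ of $w^*$ has at least $j$ blocks with norm in $[1+\tau,2/\tau]$. Since $\ell\ge2$, this gives $\mathrm{tr}(D-D^2)\ge cN$ wherever $D$ exists. So $u^*$ is $\eta$-curved for a small constant $\eta$.

Assumption (R) holds with a constant $K$ depending on $\sigma$. Theorem 1 and Lemma 1 complete the proof. □

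### 6.2. Semidefinite programs

Let $m=p(p+1)/2$. We identify $R^m$ isometrically with the symmetric $p\times p$ matrices, using as coordinates the diagonal entries and $\sqrt2$ times the entries above the diagonal. For these matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_{\rm op}$ the spectral norm and $\|\cdot\|_*$ the nuclear norm.

Let $A_1,\dots,A_n$ be the columns of $A$, let $E=\sqrt p\,I$, and consider

$$\min\ \langle E+\sigma g',Y\rangle\quad\text{subject to}\quad\langle A_i,Y\rangle=\langle A_i,E\rangle-\sigma g_i\ \ (i=1,\dots,n),\quad Y\succeq0. \tag{6.4}$$

Its optimality conditions are (1.1) and (1.4) with

$$z=Y-E,\qquad\mathcal Z=\{z:z+E\succeq0\},\qquad a=\sigma g,\qquad b=E+\sigma g'.$$

The dual slack matrix is $S=b-Ax$.

**Theorem 4.** *Fix $\delta>0$. There is $\sigma_0>0$ such that, for each fixed $\sigma\in(0,\sigma_0]$, standard data satisfying (6.1) and large $p$, all conclusions of Theorem 3 hold for (6.4) with probability at least $1-e^{-cp}$.*

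**Proof:** We begin with a volume estimate. For fixed $C_3$, for $0\le j\le p$ and for $0<\tau\le1$,

$$\mathrm{vol}\{H:\ \|H\|_*\le C_3p^{3/2},\ \text{at least}\ j\ \text{eigenvalues lie in}\ [-2\tau\sqrt p,2\tau\sqrt p]\}\le C^m\tau^{j(j-1)/2}. \tag{6.5}$$

Indeed, by the Weyl integration formula [4], Lebesgue measure induces the density $c_p\prod_{i<k}|h_i-h_k|$ on the eigenvalues, where $c_p=p^{-p^2/4}e^{O(p^2)}$. For two of the $j$ small eigenvalues we use $|h_i-h_k|\le4\tau\sqrt p$. For every other pair we use

$$|h_i-h_k|\le\sqrt p\,\exp\big((|h_i|+|h_k|)/\sqrt p\big).$$

The exponentials have product at most $\exp(\sqrt p\,\|H\|_*)\le e^{C_3p^2}$. The choice of the $j$ indices and the domain of integration contribute $e^{O(p^2)}$. This proves (6.5).

Next we bound the solution. By (6.5) with $j=0$ and scaling, Lemma 7 applies to $|H|=\|H\|_*/\sqrt p$. Its first inequality and the Hahn–Banach theorem give a matrix $y$ with

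$$A^Ty=-a,\qquad\|y\|_{\rm op}\le\frac{\|a\|}{t\sqrt p}\le\frac{2\sigma\sqrt p}{t}.$$

Also $\|g'\|_{\rm op}\le C\sqrt p$ with probability at least $1-4e^{-p}$ [22]. For small $\sigma_0$, the matrices $Y_0=E+y$ and $S_0=b$ therefore lie between $E/2$ and $3E/2$. They are strictly feasible for the primal and the dual problem, so an optimal pair $(Y,S)$ with $\langle Y,S\rangle=0$ exists.

Since $Y-Y_0\in\ker A^T$ and $S-S_0=-Ax$, these two differences are orthogonal. Hence

$$\frac{\sqrt p}{2}(\mathrm{tr}\,Y+\mathrm{tr}\,S)\le\langle Y,S_0\rangle+\langle Y_0,S\rangle=\langle Y_0,S_0\rangle\le\frac94p^2.$$

Thus $\|Y-Y_0\|_*$ and $\|Ax\|_*$ are at most $6p^{3/2}$. By Lemma 7, $\|Y-Y_0\|$ and $\|x\|$ are at most $6p/t$. It follows that $\|u^*\|,\|w^*\|\le R\sqrt N$ for a constant $R$.

It remains to verify curvature. For $w=(w_1,w_2)$, put $H=w_2+E$. The projection is differentiable exactly when $H$ is nonsingular [18]. If $H$ has $r$ positive eigenvalues, the eigenvalues of $D_2$ are:

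- $1$, with multiplicity $r(r+1)/2$;
- $0$, with multiplicity $(p-r)(p-r+1)/2$;
- $h_i/(h_i-h_k)$, for each pair of eigenvalues $h_i>0>h_k$.

At $w^*$, (6.1) and (6.2) show that each of the first two multiplicities is at most $(1-\delta)m$. Hence both $r$ and $p-r$ are at least $\delta p/2$. With $j=\lfloor\delta p/8\rfloor$, there are at least $4j$ eigenvalues of each sign.

Let $\tau$ be a small constant. By (6.5) and Lemma 3, outside an event of probability $3e^{-N}$, fewer than $j$ eigenvalues have modulus at most $2\tau\sqrt p$. Here the component $w_1$ contributes only a factor $C^N$ to the volume. Since $\|H\|\le Cp$, at most $j$ eigenvalues have modulus greater than $\sqrt p/\tau$.

By the Hoffman–Wielandt inequality, a displacement of length $\eta\sqrt N$ moves at most $\eta^2N/(\tau^2p)$ eigenvalues by more than $\tau\sqrt p$. For small $\eta$ this number is at most $j$.

So at every $w$ within $\eta\sqrt N$ of $w^*$, at least $j$ eigenvalues of each sign have modulus in $[\tau\sqrt p,2\sqrt p/\tau]$. Wherever $D_2$ exists, it then has at least $j^2\ge cN$ eigenvalues in $[\tau^2/4,1-\tau^2/4]$. Thus $u^*$ is $\eta$-curved for a small constant $\eta$, and Theorem 1 and Lemma 1 apply. □

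With a constant step, an iteration for (6.4) consists of a few products with $A$ and $A^T$ and two eigenvalue decompositions of order $p$. The products cost $O(p^4)$ operations and dominate. The work per digit is therefore proportional to the size of the input, and the same is true for (6.3).

### 6.3. Linear programs

**Theorem 5.** *Assume (R) and (6.1). Let $A$ have normal entries, let $\mathcal Z$ be any polyhedron, and fix $R\ge1$. With probability at least $1-3e^{-N}$, the following holds for every solution with $\|u^*\|\le R\sqrt N$.*

*(i) If $(\mathrm{EB}_\kappa)$ holds, then $\kappa\ge c\sqrt N$.*

*(ii) For every constant step $0<\beta\le1/\|A\|$, there is $u^0\in\Omega\setminus\{u^*\}$ from which (EG) with $\alpha=1$ satisfies*

$$\|u^{k+1}-u^*\|^2\ge(1-C\beta^2/N)\,\|u^k-u^*\|^2,\quad\forall k.$$

**Proof:** The projection is piecewise affine and almost surely differentiable at $w^*$. So it is affine near $w^*$, and $D_2$ is an orthogonal projector. By (6.2), its rank is $n$.

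For a fixed projector $D_2$ of rank $n$, the matrix $NA^TD_2A$ is a square Wishart matrix. Its eigenvalues have joint density proportional to

$$\prod_ih_i^{-1/2}e^{-h_i/2}\prod_{i<k}|h_i-h_k|.$$

The substitution $h_i\mapsto h_i+t$ shows that they all exceed $t$ with probability at most $e^{-nt/2}$. Take $t=2(C_0+1)/\delta$ and apply Lemma 3. With the stated probability, the least singular value $s$ of $D_2A$ at $w^*$ satisfies $s\le C/\sqrt N$.

The corresponding singular vectors span a plane in the range of $D$. This plane is invariant under the skew-symmetric matrix $\tilde M=DMD$, and $\tilde M^2=-s^2I$ on it. Let $h\ne0$ lie in this plane.

For $\xi=h-(I-D)Mh$ we have $D\xi=h$ and $\Phi_0'\xi=\tilde Mh$. So (5.2) gives $\kappa s\ge1$, which proves (i).

Since $P$ is affine near $w^*$, we have $-F(u^*)+(I-D)\xi\in\mathcal N_\Omega(u^*+D\xi)$ for all small $\xi$. Normal cones are invariant under positive scaling, and the components $D\xi$ and $(I-D)\xi$ can be varied independently. Hence also

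$$P[u^*-\beta F(u^*)+\xi]=u^*+D\xi\quad\text{for all small}\ \xi.$$

If $u=u^*+h$ with $h$ small, one iteration therefore gives

$$u^+-u^*=(I-\beta\tilde M+\beta^2\tilde M^2)h.$$

This vector lies in the same plane, and its squared norm is $(1-\beta^2s^2+\beta^4s^4)\|h\|^2$. The factor lies between $1-\beta^2s^2$ and $1$. So the argument applies to every later iteration, which proves (ii). □

The bound on the solution in the proof of Theorem 3 does not use $\ell\ge2$. For normal data and small $\sigma$, Theorem 5 therefore applies with high probability to (6.3) with $\ell=1$. Within this one family, the number of iterations per digit is bounded for $\ell=2$ and can be at least of order $N$ for $\ell=1$.

## 7. Concluding remarks

For skew-symmetric variational inequalities with dense random data, curvature of the feasible set can take the place of strong monotonicity. Under the hypotheses of Theorem 1, any fixed fraction of curved directions gives both prediction-correction methods a linear rate that is independent of the dimension. For the models of Section 6, this makes sums of Euclidean norms and semidefinite programs better conditioned than linear programs, by a factor that grows with the dimension.

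The results have several limits.

- The constants produced by the proofs are very large and do not predict actual iteration counts. The same bound is obtained for both methods, so it does not rank them.
- Theorem 1 assumes curvature in a neighbourhood of $w^*$, whereas Theorem 2 yields it only at $w^*$.
- All entries of $A$ and $q$ must be random. Neither the case $\sigma=0$ nor the sparse deterministic network of [7] is covered.

It would be of interest to know whether sparse random couplings give the same dimension-free behaviour.
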